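# Monotone $k$-Submodular Maximization with Size Constraints, without Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohsaka and Yoshida proved that the greedy algorithm is a $1/2$-approximation for maximizing a monotone $k$-submodular function under a total size constraint. Their proof turns an optimal solution into the greedy one through a recursively constructed sequence of feasible exchanges. We give a proof with no exchanges. Once the elements are numbered in the order of selection, it consists of one telescoping sum and the fact that the $t$-th smallest member of a set of positive integers is at least $t$. The same method gives the approximation guarantees of their other three algorithms. We also show that the running time claimed for the last of these is incorrect.

## 1 Introduction

Many selection problems ask both which items to take and what role to give each of them. In sensor placement, for example, one chooses locations and also the kind of sensor at each location. With a set $V$ of $n$ elements and $k$ roles, or *labels*, a solution is a vector $\boldsymbol x\in\{0,1,\dots,k\}^V$, where $x_e=0$ means that $e$ is unused.

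A function $f$ of such vectors is *$k$-submodular* [6] if, for all $\boldsymbol x$ and $\boldsymbol y$,

$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcup\boldsymbol y)+f(\boldsymbol x\sqcap\boldsymbol y).$$

Here $(\boldsymbol x\sqcap\boldsymbol y)_e$ is $x_e$ if $x_e=y_e$, and $0$ otherwise. The entry $(\boldsymbol x\sqcup\boldsymbol y)_e$ is $0$ if $x_e$ and $y_e$ are distinct and nonzero, and $\max\{x_e,y_e\}$ otherwise.

The main theorem of Ohsaka and Yoshida [10, Theorem 3.1] says that, for non-negative monotone $k$-submodular $f$, greedy selection attains half the optimum when at most $B$ elements may be used. Its proof maintains a solution of size exactly $B$ that extends the current greedy solution. In every round, a case distinction decides which element to evict from that solution. With a separate budget for each label, the ratio is $1/3$, and the construction must also swap labels between elements.

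**Our contributions:** We prove the main theorem at full strength without this construction. We do not pad the optimum to size $B$, choose elements to evict, distinguish cases, or maintain an invariant. Instead we bound the gap to the optimum by a sum with one term per optimal element, and bound the $t$-th term by the $t$-th greedy gain. The original proof is already short, and we use monotonicity and submodularity much as it does. The saving is that its combinatorial part reduces to one observation about integers.

The same sum gives the $1/3$ ratio in a paragraph, and it gives the approximation guarantees of both randomized algorithms of [10]. One claim cannot be recovered: the evaluation bound in [10, Theorem 4.2] is false for the algorithm stated there (Proposition 4.3).

**Related work:** The telescoping sum is not new. Ward and Živný [14] and Iwata *et al.* [7] use it for unconstrained problems, following Buchbinder *et al.* [2]. Spaeh *et al.* [12] use it, with marginal gains taken at arrival time, for streaming algorithms, and Aggarwal [1] uses a continuous version. Comparing two solutions rank by rank is classical for greedy algorithms [4, 5]. Our observation is that, in the order of selection, the unconstrained sum and this comparison already prove the constrained theorem.

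Among later analyses, Sakaue [11] extends the exchange construction to matroids, and Wang [13] treats a knapsack constraint by a continuous transformation. Xiao *et al.* [15, Lemma 5] and Chen *et al.* [3] are closest to us, since they also overwrite the optimum without keeping it feasible. The former then solve a recurrence, obtaining $(1-\mathrm e^{-2})/2$ for a knapsack constraint. The latter use backward induction on a weighted potential, obtaining $1/2$ for a randomized algorithm even without monotonicity.

**Organization:** Section 2 fixes notation. Section 3 treats the total size constraint, and the new proof of the main theorem is in Section 3.1. Section 4 treats the individual size constraint, and Section 5 concludes.

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$, $\mathrm{supp}(\boldsymbol x)=\{e: x_e\ne0\}$, and $\mathrm{supp}_i(\boldsymbol x)=\{e:x_e=i\}$. Elements outside $\mathrm{supp}(\boldsymbol x)$ are *free* in $\boldsymbol x$. We write $\boldsymbol x\preceq\boldsymbol y$ if $\boldsymbol y$ agrees with $\boldsymbol x$ on $\mathrm{supp}(\boldsymbol x)$. Throughout, $f$ is non-negative, $k$-submodular, and *monotone*, meaning that $\boldsymbol x\preceq\boldsymbol y$ implies $f(\boldsymbol x)\le f(\boldsymbol y)$.

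For $e$ free in $\boldsymbol x$, the *gain* $\Delta_{e,i}f(\boldsymbol x)$ is the increase in $f$ when $x_e$ is set to $i$. In particular, $\Delta_{e,0}f(\boldsymbol x)=0$. Gains satisfy *orthant submodularity*:

$$\Delta_{e,i}f(\boldsymbol y)\le\Delta_{e,i}f(\boldsymbol x)\qquad\text{if }\boldsymbol x\preceq\boldsymbol y\text{ and }y_e=0.\tag{1}$$

Indeed, let $\boldsymbol x'$ and $\boldsymbol y'$ be $\boldsymbol x$ and $\boldsymbol y$ with coordinate $e$ set to $i$. Then $\boldsymbol x'\sqcup\boldsymbol y=\boldsymbol y'$ and $\boldsymbol x'\sqcap\boldsymbol y=\boldsymbol x$, so (1) is an instance of the definition.

All four algorithms below are those of [10]. Each starts from $\boldsymbol s=\boldsymbol 0$ and runs for $B$ rounds, where $B\le n$ as in [10]. A round considers some *candidate* pairs $(e,i)$ with $e$ free, takes one of largest gain, and sets $s_e=i$. Ties are broken arbitrarily.

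For the randomized algorithms, $\delta\in(0,1)$ and $L=\log(B/\delta)$. Logarithms are natural, and inside $O(\cdot)$ they are taken to be at least $1$.

## 3 Maximizing $k$-submodular Functions with the Total Size Constraint

Here a vector $\boldsymbol x$ is feasible if $|\mathrm{supp}(\boldsymbol x)|\le B$.

### 3.1 A greedy algorithm

> **Algorithm 1 ($k$-Greedy-TS).** The candidates in each round are all pairs $(e,i)$ with $e$ free and $i\in[k]$.

**Theorem 3.1** (Ohsaka and Yoshida [10])**.** *Algorithm 1 uses $O(knB)$ evaluations of $f$, and its output $\boldsymbol s$ satisfies $f(\boldsymbol s)\ge f(\boldsymbol o)/2$ for every feasible $\boldsymbol o$.*

The evaluation bound holds because a round has at most $kn$ candidates.

For the ratio, name the elements $1,\dots,n$ so that **round $t$ selects element $t$**. The unselected elements come last, in any order. Put

$$\boldsymbol s^{(j)}=(s_1,\dots,s_j,0,\dots,0),\qquad g_t=f(\boldsymbol s^{(t)})-f(\boldsymbol s^{(t-1)}),\qquad w_e=\Delta_{e,o_e}f(\boldsymbol s^{(e-1)}).$$

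Thus round $t$ starts from $\boldsymbol s^{(t-1)}$ and gains $g_t\ge0$.

*Proof of Theorem 3.1.* Change $\boldsymbol o$ into $\boldsymbol s$ one coordinate at a time. By monotonicity and then (1), the loss at coordinate $e$ is

$$
\begin{aligned}
&f(s_1,\dots,s_{e-1},o_e,o_{e+1},\dots,o_n)-f(s_1,\dots,s_{e-1},s_e,o_{e+1},\dots,o_n)\\
&\qquad\le\Delta_{e,o_e}f(s_1,\dots,s_{e-1},0,o_{e+1},\dots,o_n)\le w_e.
\end{aligned}
$$

Summing over $e\in[n]$ gives

$$f(\boldsymbol o)-f(\boldsymbol s)\le\sum_{e\in\mathrm{supp}(\boldsymbol o)}w_e.\tag{2}$$

Let $e$ be the $t$-th smallest element of $\mathrm{supp}(\boldsymbol o)$. Then $t\le B$ and $e\ge t$, so $(e,o_e)$ was a candidate in round $t$. By (1) and the greedy rule,

$$w_e\le\Delta_{e,o_e}f(\boldsymbol s^{(t-1)})\le g_t.\tag{3}$$

Hence $f(\boldsymbol o)-f(\boldsymbol s)\le g_1+\dots+g_B=f(\boldsymbol s)-f(\boldsymbol 0)\le f(\boldsymbol s)$. $\square$

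We keep this numbering and notation for the other algorithms. Inequality (2) holds for any two vectors, and (3) holds whenever $(e,o_e)$ is a candidate in round $t$.

**Remark.** Sakaue's extension [11] follows as well. There the support must be independent in a matroid of rank $B$, and the candidates are the pairs that preserve independence. By the augmentation axiom, one of the $t$ elements of $\mathrm{supp}(\boldsymbol o)$ with largest $w_e$ gives a candidate in round $t$. So the $t$-th largest $w_e$ is at most $g_t$, and (2) again gives the ratio $1/2$.

### 3.2 An almost linear-time algorithm by random sampling

The next algorithm uses the sampling idea of [8].

> **Algorithm 2 ($k$-Stochastic-Greedy-TS).** In round $t$, let $N=n-t+1$ and $r=B-t+1$. Draw a uniformly random set $R$ of $\min\{\lceil NL/r\rceil,N\}$ free elements. The candidates are $R\times[k]$.

Say that an element *beats* round $t$ if it is free at the start of that round and has gain greater than $g_t$ there for some label.

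**Lemma 3.2.** *With probability at least $1-\delta$, every round $t$ is beaten by at most $B-t$ elements.*

*Proof.* Condition on the rounds before $t$. Rank the free elements by their best gain, and let $T$ consist of the top $r$. If $R$ contains a member of $T$, then only the other $r-1=B-t$ members can beat the round. The probability that $R$ misses $T$ is zero if $|R|=N$, and otherwise at most $(1-r/N)^{|R|}\le\exp(-L)=\delta/B$. Sum over the $B$ rounds. $\square$

**Theorem 3.3** ([10])**.** *Algorithm 2 uses $O(kn\log B\log\frac B\delta)$ evaluations of $f$, and it attains half the optimum with probability at least $1-\delta$.*

*Proof.* Assume the event of Lemma 3.2, and let $p$ be the last round of minimum gain. By (1), the $B-p$ elements selected after round $p$ all beat it, so no other element does. Another use of (1) gives $w_e\le g_p=\min_t g_t$ for every $e\in\mathrm{supp}(\boldsymbol o)\setminus[B]$. There are at most $|[B]\setminus\mathrm{supp}(\boldsymbol o)|$ such elements.

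For $e\in\mathrm{supp}(\boldsymbol o)\cap[B]$, inequality (3) gives $w_e\le g_e$. Hence the sum in (2) is at most $\sum_t g_t\le f(\boldsymbol s)$.

The total number of candidates is at most

$$k\sum_{r=1}^B\Big(1+\frac{n-B+r}{r}L\Big)=O\Big(k\big(B+(n-B)\log B\big)\log\frac B\delta\Big).\qquad\square$$

The evaluation bound in Theorem 3.3 is the one in the introduction and the proof in [10]. The theorem statement there has $n-B$ in place of $n$, which cannot hold when $B=n$.

## 4 Maximizing $k$-submodular Functions with the Individual Size Constraint

Now $\boldsymbol x$ is feasible if $|\mathrm{supp}_i(\boldsymbol x)|\le B_i$ for every $i\in[k]$, and $B=\sum_iB_i$. During a run, the *remaining budget* of label $i$ is $r_i=B_i-|\mathrm{supp}_i(\boldsymbol s)|$, and the label is *open* if $r_i>0$. Both algorithms use only open labels, so they end with $|\mathrm{supp}_i(\boldsymbol s)|=B_i$ for every $i$.

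### 4.1 A greedy algorithm

> **Algorithm 3 ($k$-Greedy-IS).** The candidates in each round are all pairs $(e,i)$ with $e$ free and $i$ open.

**Theorem 4.1** ([10])**.** *Algorithm 3 uses $O(knB)$ evaluations of $f$, and its output $\boldsymbol s$ satisfies $f(\boldsymbol s)\ge f(\boldsymbol o)/3$ for every feasible $\boldsymbol o$.*

The evaluation bound is as before. For the ratio, we apply to (2) the familiar charging argument for greedy matchings.

*Proof of Theorem 4.1.* If $e$ is the $h$-th smallest element of $\mathrm{supp}_i(\boldsymbol o)$, let $\pi(e)$ be the $h$-th smallest element of $\mathrm{supp}_i(\boldsymbol s)$. In round $t=\min\{e,\pi(e)\}$, element $e$ is free and label $i$ is open, so $w_e\le g_t$ by (3). Since $\pi$ is injective, each $t$ arises at most twice, once as $e$ and once as $\pi(e)$. Now (2) gives $f(\boldsymbol o)-f(\boldsymbol s)\le2\sum_tg_t\le2f(\boldsymbol s)$. $\square$

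### 4.2 An algorithm by random sampling

> **Algorithm 4 ($k$-Stochastic-Greedy-IS).** In each round, add the free elements to an initially empty set $R$ in uniformly random order. After each addition, find a pair $(e,i)$ of largest gain with $e\in R$ and $i$ open. Select this pair and end the round if $|R|\ge(n-|\mathrm{supp}_i(\boldsymbol s)|)L/r_i$, or if $R$ contains all free elements.

In [10], sample sizes are capped at $n$. Here and in Algorithm 2 we read the cap as the number of free elements, since no more can be drawn.

**Theorem 4.2** ([10])**.** *Algorithm 4 attains one third of the optimum with probability at least $1-\delta$.*

The argument in [10] treats the selected label as fixed, although it depends on the sample. Appendix A gives a proof from (2) that allows for this dependence.

It is also claimed in [10] that Algorithm 4 uses $O(k^2n\log\frac Bk\log\frac B\delta)$ evaluations. For $k=2$ and fixed $\delta$, this would be $O(n\log^2n)$. However, a round can sample for a long time on behalf of one label and then select another. Appendix A turns this into a counterexample.

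**Proposition 4.3.** *For every $n\ge3$, there is an instance with $k=2$ on which Algorithm 4 uses at least $n^2/8$ evaluations with probability $1-O(1/n)$.*

## 5 Conclusions

When the elements are numbered in the order of selection, the telescoping sum from the unconstrained problem proves all four approximation guarantees of Ohsaka and Yoshida. The size constraint enters only in matching its terms to rounds. We do not settle whether another algorithm attains exactly $1/3$ within the evaluation bound claimed for Algorithm 4. Nie *et al.* [9] attain $1/3-\varepsilon$ with $O(kn\varepsilon^{-1}\log(B/\varepsilon))$ evaluations.

## A Proofs from Section 4

### A.1 Proof of Theorem 4.2

We use "beats" as in Section 3.2, counting only open labels. Call a round *bad* if at least $2r-1$ elements beat it, where $r$ is the remaining budget of the selected label at the start of the round.

**Lemma A.1.** *With probability at least $1-\delta$, no round is bad.*

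*Proof.* Fix a round and condition on the earlier ones. It suffices to show that the round is bad with probability at most $\varepsilon=\delta/B$. Let $N$ be the number of free elements, and let $D$ be the set of distinct positive remaining budgets. The members of $D$ sum to at most $B$.

For $r\in D$ with $2r-1\le N$, fix a set $T_r$ of the top $2r-1$ free elements, ranked by best gain over open labels. Suppose the round is bad and its label has remaining budget $r$. Then every member of $T_r$ beats the round, so $R$ misses $T_r$. The stopping rule then forces $|R|\ge NL/r$, because $n-|\mathrm{supp}_i(\boldsymbol s)|\ge N$. Thus the first $\lceil NL/r\rceil$ elements of the random order miss $T_r$. This has probability at most

$$\exp\big(-(2r-1)L/r\big)=\varepsilon^{2-1/r}\le\varepsilon B^{1/r}/B.$$

If $B\le2$, then $|D|=1$ and we are done. If $B\ge3$, then $L>1$, so $r=1$ cannot occur, as it would require $|R|>N$. For $r\ge2$, put $y=B^{1/r}/2$. Two uses of the AM–GM inequality give

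$$B^{1/r}=2y\le1+y^2\le1+\frac{2y^r+r-2}{r}\le\frac r2+\frac B{2^r}.$$

Summed over the distinct values $r\ge2$ in $D$, the right side is at most $B/2+B/2=B$. The round is therefore bad with probability at most $\varepsilon$. $\square$

*Proof of Theorem 4.2.* Assume that no round is bad. For each label $i$ with $B_i>0$, put

$$P_i=\mathrm{supp}_i(\boldsymbol s),\qquad U_i=\{e\in\mathrm{supp}_i(\boldsymbol o):e>\max P_i\}.$$

If $e\in\mathrm{supp}_i(\boldsymbol o)\setminus U_i$, then $(e,i)$ was a candidate in round $e$, so $w_e\le g_e$. Over all labels, these elements contribute at most $\sum_tg_t$ to (2).

Since $|U_i|\le|P_i|$, it remains to show, for each $h\le|U_i|$, that the $h$-th largest $w_e$ over $U_i$ is at most the $h$-th largest $g_t$ over $P_i$. The sets $U_i$ then also contribute at most $\sum_tg_t$ in total, and (2) gives $f(\boldsymbol o)\le3f(\boldsymbol s)$.

Let $\theta$ be the $h$-th largest $g_t$ over $P_i$, and suppose that $h$ elements of $U_i$ have $w_e>\theta$. Let $p$ be the last round in $P_i$ with $g_p\le\theta$, and let $r$ be the remaining budget of $i$ at its start. The $r-1$ later rounds in $P_i$ all gain more than $\theta$, so $r-1\le h-1$. By (1), their elements beat round $p$, and so do the $h$ elements of $U_i$. These are $h+r-1\ge2r-1$ distinct elements, so round $p$ is bad, a contradiction. $\square$

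### A.2 Proof of Proposition 4.3

Let $V=[n]$, $B_1=n-1$, and $B_2=1$. Writing $X_i=\mathrm{supp}_i(\boldsymbol x)$, define

$$f(\boldsymbol x)=\sum_{e\in X_1}(2n-e)+\mathbf 1[X_2\ne\emptyset]\,\big(2n-|X_1|-\tfrac32\big).$$

Its gains are

$$\Delta_{e,1}f(\boldsymbol x)=2n-e-\mathbf 1[X_2\ne\emptyset],\qquad\Delta_{e,2}f(\boldsymbol x)=\mathbf 1[X_2=\emptyset]\,\big(2n-|X_1|-\tfrac32\big).$$

They are non-negative and satisfy (1). By [14, Theorem 7], a function is $k$-submodular if and only if it satisfies (1) and $\Delta_{e,i}f(\boldsymbol x)+\Delta_{e,j}f(\boldsymbol x)\ge0$ for all $\boldsymbol x$, all free $e$, and all distinct $i,j\in[k]$. Hence $f$ is non-negative, monotone, and $2$-submodular.

Suppose that round $t\le n-1$ starts with $X_1=[t-1]$ and $X_2=\emptyset$, as round $1$ does. The pair $(t,1)$ has gain $2n-t$. Every pair with label $2$ has gain $2n-t-\frac12$, and all other pairs have smaller gain. Until $t$ is drawn, the best pair therefore has label $2$, whose threshold is $nL>n$, and the round continues. Once $t$ is drawn, the best pair is $(t,1)$. By induction, every round $t\le n-1$ samples at least until it draws $t$, and selects $(t,1)$.

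The position of $t$ in that round's random order is uniform on $[n-t+1]$, independently across rounds. The sum of these positions has mean $\sum_{t=1}^{n-1}(n-t+2)/2\ge n^2/4$ and variance at most $n^3$. Each draw requires a new evaluation of $f$, so Chebyshev's inequality gives the claim. $\square$
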